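# Ranking Features for Every Budget: The Polynomial-Time Threshold for Sparse Distance Correlation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A feature ranking is used by reading its first $k$ entries, and $k$ is rarely known in advance. This article asks how close one ranking can come to the best $k$ features for every $k$. A set of features is scored by the fourth power of its largest distance correlation with the response under a weighted $\ell_1$ metric, the criterion behind the sparse distance correlation (SpaDC) method. We identify a computable universal constant $\rho^*$, with $0.444<\rho^*<0.467$, that governs this problem. On every data set, a ranking sampled in polynomial time from the SpaDC regularization path attains in expectation a fraction $\rho^*-\varepsilon$ of the best score for every $k$. A deterministic version does so for all $k$ above a bound that depends only on $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees $\rho^*+\varepsilon$. The fraction $1/2$ is attainable for any single $k$, so under that assumption ranking is strictly harder than selection. In contrast, the usual ranking by order of entry into the path attains at most $16/k$ on some data sets.

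**KEYWORDS:** Approximation threshold; Distance correlation; Diversity; Feature ranking; Regularization path

## 1. Introduction

A fault in a manufacturing process often disturbs many sensors at once. If features are sorted by their individual dependence with a quality variable, the top of the list may describe one fault many times and miss the others. Wang et al. (2022) therefore required a ranking to satisfy a *diversity rule*, so that its leading features represent different root causes. Their SpaDC method maximizes a weighted distance correlation under an $\ell_1$ constraint and orders the features by their first entry into the regularization path. They showed that this order favors a nonredundant feature under conditions on the dependence structure.

Such conditions are hard to check, and an engineer may have the resources to examine five features or five hundred. What is needed is one list whose first $k$ entries are nearly as informative as the best $k$ features, for every $k$ and every pattern of redundancy. There are two obstacles. Best subsets are hard to compute, and the best subsets of different sizes need not be nested.

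This article determines how well the requirement can be met in polynomial time for the SpaDC criterion. Let $Q(S)$ be the fourth power of the largest weighted distance correlation attainable with a set $S$ of features. Let $Q_k$ be the best value for $k$ features, and let $S_k$ contain the first $k$ entries of a ranking. We define a constant $\rho^*\in(0.444,0.467)$ through a family of conic quadratic programs and prove the following for each $\varepsilon>0$.

- A randomized polynomial-time ranking has $\mathbb E\,Q(S_k)\ge(\rho^*-\varepsilon)Q_k$ for all $k$ on every data set. A deterministic ranking meets the same bound for all $k\ge k_0(\varepsilon)$.
- A polynomial-time guarantee of $\rho^*+\varepsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, or $\mathrm P=\mathrm{NP}$ if the algorithm is deterministic. This holds for ordinary sample distance correlations of scalar features with a binary response.

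The optimal procedure uses the convex program of Wang et al. but reads it differently. It treats the weights along the path as sampling probabilities. The order of entry, by comparison, has no constant guarantee. We do not obtain a closed form for $\rho^*$, but we give an explicit sampling rule that attains $0.444$.

Section 2 discusses earlier work, and Section 3 develops the procedure. Section 4 states the main theorem and its consequences. Section 5 concludes. All proofs appear in the supplementary materials that follow it.

## 2. Literature Review

Distance correlation was introduced by Székely, Rizzo, and Bakirov (2007) and used for marginal screening by Li, Zhong, and Zhu (2012). Methods that also account for redundancy include mRMR (Peng, Long, and Ding 2005), centered kernel alignment (Cortes, Mohri, and Rostamizadeh 2012), and the HSIC Lasso (Yamada et al. 2014). By the correspondence between distances and kernels (Sejdinovic et al. 2013), the last two share the structure of SpaDC. Each is a nonnegative least squares problem with a nonnegative Gram matrix.

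Guarantees relative to the best subset usually depend on the design. Those for greedy selection involve a submodularity ratio or restricted eigenvalues (Das and Kempe 2018), as do their extensions to nonnegative weights (Gurumoorthy et al. 2019). The eigenvalue bounds degenerate for nearly duplicated features, which is the case that motivates diversity. Yi and Li (2026) obtain rank-dependent ratios for sparse ridge regression at a fixed budget. Combining Theorem 2.3 of Barron et al. (2008) with inequality (2) below gives the ratio $1/5$ for orthogonal greedy selection, provided that its weights may have either sign.

Comparing every prefix with the best set of the same size is known as incremental maximization. For monotone submodular objectives, greedy selection attains $1-1/e$ at all sizes (Nemhauser, Wolsey, and Fisher 1978), and improving this is NP-hard even at one size (Feige 1998). Nesting therefore has no effect on the polynomial-time threshold in that setting. Bienkowski et al. (2026) improve the ratio when running time is unrestricted. For the larger class of accountable objectives, which contains $Q$, Bernstein et al. (2022) obtain about $0.382$, and Disser et al. (2023) obtain $0.564$ with randomization. Both algorithms require the best subsets as input. To our knowledge, the polynomial-time threshold for ranking under a distance or kernel dependence criterion has not been determined.

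Our proofs use several known ideas. The sampling step extends Maurey's argument (Pisier 1981) to many budgets at once. The regularizing effect of a nonnegative Gram matrix is familiar from nonnegative least squares (Slawski and Hein 2013). The reduction uses partition systems in the manner of Feige (1998) and Barman, Fawzi, and Fermé (2021). A related loss from early commitment occurs for on-line density estimators (Hall and Patil 1994). The new element is a scheduling problem that describes both the algorithm and the hard instances exactly.

## 3. Ranking Procedure Based on Path Sampling

### 3.1. Distance Correlation of a Set of Features

Consider $n$ observations of $p$ nonconstant scalar features and a nonconstant response. Let $A_i$ and $B$ be the negated, doubly centered distance matrices of feature $i$ and of the response, each scaled to unit Frobenius norm. Put

$$F_{ij}=\langle A_i,A_j\rangle,\qquad d_i=\langle A_i,B\rangle .$$

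These are the squared sample distance correlations.

After shifting a variable to be nonnegative, the identity $|a-b|=a+b-2\min(a,b)$ shows that its negated, doubly centered distance matrix is $2HKH$. Here $H$ is the centering matrix and $K=[\min(x^{(l)},x^{(l')})]$ is positive semidefinite. The following condition therefore holds on every data set.

**Condition A.** The elements $A_1,\dots,A_p,B$ are unit vectors in a Hilbert space, and all $F_{ij}$ and $d_i$ are nonnegative.

Our positive results use only this condition, so they also cover normalized HSIC with any positive semidefinite kernels. We exclude the trivial case $d=0$.

With the features scaled to unit distance variance, the metric $\sum_i\beta_i|x_i-x_i'|$ has squared distance correlation $R_\beta^2=d^\top\beta/(\beta^\top F\beta)^{1/2}$ with the response. Define

$$Q(S)=\max_{\beta\ge0,\ \operatorname{supp}\beta\subseteq S}\{2d^\top\beta-\beta^\top F\beta\},\qquad Q_k=\max_{|S|\le k}Q(S). \tag{1}$$

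Optimizing the scale of $\beta$ shows that $Q(S)$ is the largest value of $R_\beta^4$ for weights supported on $S$.

This score expresses the diversity rule quantitatively. A copy of a selected feature adds nothing. If $F_{ij}=0$ between groups, as it is in the population for independent root causes, then $Q$ is additive over the groups.

### 3.2. The Regularization Path as a Relaxation

For $k=1,\dots,p$, let $\beta^{(k)}$ solve the SpaDC program with constraint level $c=\sqrt k$:

$$u_k=\max\{d^\top\beta:\ \beta\ge0,\ \beta^\top F\beta\le1,\ \|\beta\|_1\le\sqrt k\}.$$

If $\beta\ge0$ has at most $k$ nonzero entries, Condition A gives

$$\|\beta\|_1^2\le k\|\beta\|_2^2\le k\,\beta^\top F\beta. \tag{2}$$

It follows that

$$Q_k\le u_k^2,\qquad u_k\text{ is nondecreasing},\qquad u_k^2/k\text{ is nonincreasing}. \tag{3}$$

The last statement holds because $\sqrt{j/k}\,\beta^{(k)}$ is feasible at level $j\le k$.

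### 3.3. Formulating the Scheduling Problem

We must decide which point of the path supplies each position of the ranking. Call any nonzero $u\in[0,\infty)^J$ a *profile*. For $t\in[0,\infty)^J$, define

$$\Phi_u(t)=\min_{x\ge0}\Big\{x^2+\sum_k\frac{t_k}{k}(u_k-x)_+^2\Big\}. \tag{4}$$

The entry $t_k$ will be the expected number of steps assigned to $\beta^{(k)}$. The function $\Phi_u$ is nonnegative, nondecreasing and concave in $t$. Supplementary material A shows that

$$\Phi_u(t)=\max_{b\ge0}\Big\{2\sum_ku_kb_k-\Big(\sum_kb_k\Big)^2-\sum_k\frac{k\,b_k^2}{t_k}\Big\}, \tag{5}$$

where indices with $t_k=0$ are omitted.

A *schedule* is a nonnegative $J\times J$ matrix $q$ whose row sums are at most one. Write $t(m)$ for the sum of its first $m$ rows, and set

$$\rho(u)=\max_q\ \min_{m:\,u_m>0}\frac{\Phi_u(t(m))}{u_m^2},\qquad \rho^*=\inf_{J,\,u}\rho(u). \tag{6}$$

By (5), an optimal schedule is found from a conic quadratic program with $O(J^2)$ variables.

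We also use an *explicit schedule*. Let $\kappa(\tau)$ be the smallest index that maximizes $u_k^2/(\tau+k)$. Then $q_{sk}$ is the probability that $\kappa(\tau)=k$ when $\tau$ is uniform on $(2s-2,2s]$.

### 3.4. Feature Ranking by Sampling

**Algorithm 1. Path sampling**

1. Compute $\beta^{(k)}$ and $u_k$ for $k=1,\dots,p$.
2. Choose a schedule $q$ for the profile $u$.
3. Independently for $s=1,\dots,p$, draw the pair $(k,i)$ with probability $q_{sk}\beta_i^{(k)}/\sqrt k$. With the remaining probability, draw nothing.
4. Rank the features $i$ by their first appearance among the draws. Append the others in any order.

**Proposition 1.** *Under Condition A, every schedule satisfies $\mathbb E\,Q(S_m)\ge\Phi_u(t(m))$ for $m=1,\dots,p$.*

The proof is in Supplementary material A. If only one budget $k$ matters, assigning the first $k$ steps to $\beta^{(k)}$ gives $\mathbb E\,Q(S_k)\ge u_k^2/2\ge Q_k/2$. This special case is Maurey's argument.

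## 4. Theoretical Properties and Discussions

### 4.1. Theoretical Properties

In statements about running time, the input is rational. Square roots and convex programs are evaluated to polynomially many bits. The resulting errors are absorbed into $\varepsilon$ and suppressed in the proofs.

**Theorem 1.** *The constant in (6) satisfies $0.444<\rho^*<0.467$. For each fixed $\varepsilon>0$, the following hold.*

*(i) Under Condition A, Algorithm 1 with an optimal schedule runs in polynomial time and satisfies*
$$\mathbb E\,Q(S_k)\ge(\rho^*-\varepsilon)Q_k\qquad(1\le k\le p).$$

*(ii) There are an integer $k_0(\varepsilon)$ and a deterministic polynomial-time algorithm whose ranking, under Condition A, satisfies*
$$Q(S_k)\ge(\rho^*-\varepsilon)Q_k\qquad(k_0(\varepsilon)\le k\le p).$$

*(iii) Suppose that, for some fixed $k_0$, a polynomial-time algorithm achieves*
$$\mathbb E\,Q(S_k)\ge(\rho^*+\varepsilon)Q_k\qquad(k_0\le k\le p)$$
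*on every data set with rational scalar features and a binary response. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. If the algorithm is deterministic, then $\mathrm P=\mathrm{NP}$.*

Part (i) follows from Proposition 1, (3) and (6). Parts (ii) and (iii) are proved in Supplementary materials B and C. On the scale of distance correlation itself, the deterministic threshold is $(\rho^*)^{1/4}$, which lies between $0.816$ and $0.827$.

The numerical bounds come from the next two propositions.

**Proposition 2.** *For every profile and all $m,k\le J$, the explicit schedule satisfies*

$$\Phi_u(t(m))\ge0.4441\,u_m^2,\qquad \Phi_u(t(m))\ge\Big(1-\frac{1.6k}{m}\Big)u_k^2 .$$

*Hence, under Condition A, Algorithm 1 with this schedule has $\mathbb E\,Q(S_m)\ge0.4441\,Q_m$ and $\mathbb E\,Q(S_m)\ge(1-1.6k/m)Q_k$ for all $m,k\le p$.*

The second bound says that a longer prefix of the same list recovers almost the whole value of the best $k$ features.

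**Proposition 3.** *(i) We have $\rho^*\le0.4662$.*

*(ii) Let $\rho_J$ be the infimum of $\rho(u)$ over profiles of length $J$. For integers $M\ge3$ and $L\ge2$,*
$$(1-1/L)(1-2/M)\,\rho_{M^L}\le\rho^*\le\rho_{M^L}.$$
*In particular, $\rho^*$ can be computed to any prescribed accuracy.*

The proofs are in Supplementary materials D and E.

### 4.2. An Illustration of the Role of Diversity

Suppose that one root cause is observed by $k$ noisy sensors, while $k$ somewhat weaker causes have one sensor each. Every noisy sensor helps a little to average out the noise, so all of them can enter the path early. Entry order records this fact but ignores how little each one contributes.

**Proposition 4.** *For every $k\ge2$, there is a data set with $2k$ binary features on which both the SpaDC entry order and the marginal distance correlation order have $Q(S_k)\le16Q_k/k$.*

The proof is in Supplementary material F. Algorithm 1 avoids this failure because redundant sensors share their sampling probability.

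The gap between $\rho^*$ and $1/2$ has a different source. In the profile used for Proposition 3(i), the useful budgets are $1,4,16,\dots$, and each is served by its own group of features. Positions spent on one group are worth less at the other budgets, and no schedule reaches $1/2$ at all of them. The proof of Theorem 1(iii) turns any such conflict into data sets on which it is NP-hard to do appreciably better than sampling.

### 4.3. Discussion

*Computational Complexity.* With the explicit schedule, Algorithm 1 needs at most $p$ solutions of the SpaDC program and no breakpoints of the path. By (3), the ratio $Q(S_k)/u_k^2$ is a computable lower bound on the efficiency of any realized ranking.

The threshold is caused by the limit on computation. To see this, delete a uniformly chosen coordinate of $S$ from the optimizer in (1). Each linear or diagonal term survives with probability $1-1/|S|$, and each subtracted off-diagonal term survives with smaller probability. Some deletion therefore retains at least $(1-1/|S|)Q(S)$. This property is accountability, so Theorem 5 of Disser et al. (2023) gives a random ranking with ratio $1/1.772>0.564$ when time is unrestricted.

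*Sampling Error.* Suppose that the sample and population versions of $(d,F)$ satisfy Condition A and differ entrywise by at most $\delta$. An optimizer in (1) has $\beta^\top F\beta=Q(S)\le1$, so $\|\beta\|_1^2\le|S|$ by (2). The two versions of $Q(S)$ thus differ by at most $3|S|\delta$. Parts (i) and (ii) of Theorem 1 transfer to the population with an additive loss of at most $6k\delta$, and no eigenvalue condition is needed.

*Interaction Effects.* Like SpaDC, criterion (1) does not detect pure interactions. One may add tuples of features of bounded size to the candidate list, each with its Euclidean distance. Condition A still holds, and so do the positive results. They then concern a ranking of tuples, with each tuple counted as one item.

## 5. Conclusions

For the SpaDC criterion, a ranking can be competitive with the best subset at every budget without any assumption on the dependence among features. Sampling from the regularization path achieves the best worst-case ratio available in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. That ratio is strictly below what is attainable for one known budget.

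These are worst-case results, and no empirical comparison is made here. The hard instances have weak signals, so better ratios may be possible when the distance correlation is large. It also remains open whether $\rho^*$ has a closed form and whether Theorem 1(ii) holds with $k_0=1$.

## Supplementary Materials

### A. Proof of Identity (5) and Proposition 1

For $b\ge0$ and $x\ge0$,

$$2u_kb_k-\frac{kb_k^2}{t_k}\le2xb_k+\frac{t_k}{k}(u_k-x)_+^2,\qquad 2x\sum_kb_k-\Big(\sum_kb_k\Big)^2\le x^2 .$$

Hence the maximum in (5) is at most the minimum in (4). Now let $x$ minimize (4), and put $b_k=(t_k/k)(u_k-x)_+$. Stationarity gives $\sum_kb_k=x$, so both inequalities are equalities. This proves (5). It also gives

$$\sum_ku_kb_k=x^2+\sum_k\frac{t_k}{k}(u_k-x)_+^2=\Phi_u(t).$$

Fix $m$. Take $x$ and $b$ as above for $t=t(m)$, and write $\Phi=\Phi_u(t(m))$ and $a_k=(u_k-x)_+/\sqrt k$. Let $Z_s=a_kA_i$ if step $s$ draws $(k,i)$, and let $Z_s=0$ if it draws nothing. Define

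$$h=\sum_{s\le m}Z_s,\qquad \Lambda_m=2\langle B,h\rangle-\|h\|^2 .$$

Every feature drawn in the first $m$ steps lies in $S_m$, so $\Lambda_m\le Q(S_m)$.

The vector $h_k=\sum_i\beta_i^{(k)}A_i$ satisfies $\|h_k\|\le1$ and $\langle B,h_k\rangle=u_k$. Also $\mathbb Eh=\sum_kb_kh_k$. Therefore

$$\langle B,\mathbb Eh\rangle=\Phi,\qquad\|\mathbb Eh\|\le x,\qquad\sum_{s\le m}\mathbb E\|Z_s\|^2\le\sum_kt_ka_k^2=\Phi-x^2. \tag{7}$$

By independence, $\mathbb E\|h\|^2\le\|\mathbb Eh\|^2+\sum_s\mathbb E\|Z_s\|^2\le\Phi$. Thus $\mathbb E\Lambda_m\ge\Phi$. ∎

### B. Proof of Theorem 1(ii)

Assume $\varepsilon<\rho^*$ and let $\eta=\varepsilon/2$. Replace an optimal schedule $q$ by the schedule with entries

$$(1-\eta)q_{sk}+\frac{\eta}{k(k+1)}.$$

We use the notation of Supplementary material A for this new schedule. Concavity and (3) give

$$(1-\eta)\rho^*u_m^2\le\Phi\le\mathbb E\Lambda_m\le u_m^2 . \tag{8}$$

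*Variance bound.* Fix $m$, and rescale $B$ so that $u_m=1$. Then $\Phi\le1$ and $d_i\le u_1\le1$.

If $k\le m^{1/3}$, then $a_k^2\le1/t_k\le2m^{-1/3}/\eta$. If $k>m^{1/3}$, then (3) gives $a_k^2\le u_k^2/k\le1/\min(k,m)\le m^{-1/3}$. Hence

$$\|Z_s\|\le\zeta,\qquad0\le\langle B,Z_s\rangle\le\zeta,\qquad\text{where }\zeta=(2/\eta)^{1/2}m^{-1/6}.$$

Suppose that $m$ is large enough that $\zeta\le1$. The Efron–Stein inequality states that $\operatorname{Var}\Lambda\le\sum_s\mathbb E(\Lambda-\Lambda^{(s)})^2$ whenever $\Lambda^{(s)}$ does not depend on the $s$th independent input (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Obtain $\Lambda_m^{(s)}$ by replacing $Z_s$ with zero. Then

$$\Lambda_m-\Lambda_m^{(s)}=2\langle B,Z_s\rangle-\|Z_s\|^2-2\langle Z_s,h-Z_s\rangle .$$

By (7), $\sum_s\mathbb E\langle B,Z_s\rangle^2\le\zeta$ and $\sum_s\mathbb E\|Z_s\|^4\le\zeta$.

Given $Z_s$, the last inner product is a sum of independent variables in $[0,\zeta^2]$. Its mean is at most $\langle Z_s,\mathbb Eh\rangle\le\zeta$, so its second moment is at most $2\zeta\langle Z_s,\mathbb Eh\rangle$. Taking expectations and summing over $s$ gives at most $2\zeta$. After undoing the rescaling,

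$$\operatorname{Var}\Lambda_m\le3(4+1+8)\zeta u_m^4=39\,(2/\eta)^{1/2}m^{-1/6}u_m^4 .$$

*Derandomization.* Let $m_0=k_0$ and $m_{j+1}=\lceil(1+\eta)m_j\rceil$, and put

$$\Psi=\sum_{j:\,m_j\le p}\frac{(\Lambda_{m_j}-\mathbb E\Lambda_{m_j})^2}{u_{m_j}^4}.$$

The variance bounds decay geometrically in $j$. Hence $\mathbb E\Psi\le\eta^2$ once $k_0$ is large enough in terms of $\eta$.

The variable $\Psi$ is a sum of polynomially many terms, each depending on at most four draws. Its conditional expectations are therefore computable in polynomial time. Fix the draws one at a time without increasing the conditional expectation. The outcome has $\Psi\le\eta^2$, so (8) yields

$$Q(S_{m_j})\ge\{(1-\eta)\rho^*-\eta\}u_{m_j}^2 .$$

For $m_j\le m<m_{j+1}$, (3) gives $Q_m\le(1+\eta)u_{m_j}^2$. Since $Q$ is monotone and $\rho^*\le1/2$, we conclude that $Q(S_m)\ge(\rho^*-2\eta)Q_m$. ∎

### C. Proof of Theorem 1(iii)

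We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998). The regular form comes from the 3SAT-5 formulas of Feige (1998).

**Label Cover.** *For every $\delta>0$, there are integers $D_1,D_2$ and finite alphabets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a bipartite graph on $\mathcal V\cup\mathcal W$, with degree $D_1$ on $\mathcal V$ and $D_2$ on $\mathcal W$, and a map $\pi_{vw}:\Sigma\to\Gamma$ for each edge. One must distinguish two cases.*

- *Yes: some labels $\sigma_v,\ell_w$ satisfy $\pi_{vw}(\sigma_v)=\ell_w$ on every edge.*
- *No: every labeling satisfies at most a fraction $\delta$ of the edges.*

By taking disjoint copies, we may assume that $N=|\mathcal V|\ge k_0$.

The function $\rho$ is scale invariant, and it is continuous on profiles with a fixed support. We can therefore fix a rational profile $u$, of length $J$, with $\max_ku_k=1$ and $\rho(u)\le\rho^*+\varepsilon/2$. Below, a constant is a quantity that does not depend on the Label Cover instance.

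#### C.1. A Set System With $J$ Scales

Let $\Omega$ consist of all tuples $\omega=(w,f_1,r_1,\dots,f_J,r_J)$. Here $w\in\mathcal W$, the function $f_k$ maps $\Gamma$ to the neighbors of $w$, and $r_k\in\{1,\dots,k\}$. Give $\Omega$ the uniform distribution.

For each index $i=(k,r,v,\sigma)$ with $r\le k\le J$, $v\in\mathcal V$ and $\sigma\in\Sigma$, define

$$C_i=\{\omega:\ v\text{ is adjacent to }w,\ r_k=r,\ f_k(\pi_{vw}(\sigma))=v\}.$$

We say that $i$ belongs to group $k$. By regularity, $\mathbb P(C_i)=1/(kN)$. The sizes of the sets are bounded by a constant, and so is the number of sets containing any point.

For $\beta\ge0$, let $\phi=\sum_i\beta_i1_{C_i}$. Let $\phi_k$ be the part of this sum from group $k$, and put $b_k=\mathbb E\phi_k$. Define

$$Q^\circ(S)=\max_{\beta\ge0,\ \operatorname{supp}\beta\subseteq S}\Big\{2\sum_ku_kb_k-\mathbb E\phi^2\Big\}.$$

At an optimizer, $(\sum_kb_k)^2\le\mathbb E\phi^2=\sum_ku_kb_k\le\sum_kb_k$. Consequently,

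$$\sum_kb_k\le1,\qquad Q^\circ(S)=\mathbb E\phi^2\le1. \tag{9}$$

**Lemma 1.** *In the Yes case, for every $k\le J$ there is a set $S$ of size $kN$ with $Q^\circ(S)\ge u_k^2$. For every $\eta>0$, there is a $\delta>0$ such that, in the No case, every $S$ with $t_kN$ members in group $k$, for $k=1,\dots,J$, satisfies $Q^\circ(S)\le\Phi_u(t)+\eta$.*

*Proof.* In the Yes case, the $kN$ sets $C_{(k,r,v,\sigma_v)}$ partition $\Omega$. Indeed, $\omega$ lies in the one with $r=r_k$ and $v=f_k(\ell_w)$. Giving each set the weight $u_k$ yields the value $u_k^2$.

For the No case, take $T\ge16$ and $\delta=T^{-3}$, and let $\beta$ be optimal for $S$. Given $\mathcal G=(w,r_1,\dots,r_J)$, the variables $\phi_k$ are independent. Hence

$$\mathbb E\phi^2\ge\Big(\sum_kb_k\Big)^2+\sum_k\mathbb E\operatorname{Var}(\phi_k\mid\mathcal G). \tag{10}$$

Fix $k$ with $t_k>0$. Write $\mathbb E_v$ for the average over the neighbors of $w$, and set

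$$g_\ell(v)=\sum_{\sigma:\,\pi_{vw}(\sigma)=\ell}\beta_{(k,r_k,v,\sigma)} .$$

Then $\phi_k=\sum_\ell g_\ell(f_k(\ell))$ is a sum of conditionally independent terms, so

$$\operatorname{Var}(\phi_k\mid\mathcal G)=\sum_\ell\big\{\mathbb E_vg_\ell^2-(\mathbb E_vg_\ell)^2\big\}. \tag{11}$$

Call $(r,v)$ *heavy* if $\sum_\sigma\beta_{(k,r,v,\sigma)}>T$, and *light* otherwise. This sum has average $b_k\le1$, so at most a fraction $1/T$ of the pairs are heavy.

Let $\mathcal E$ be the event that $(r_k,v)$ is heavy for at most a fraction $T^{-1/2}$ of the neighbors $v$ of $w$. Regularity and Markov's inequality give $\mathbb P(\mathcal E^c)\le T^{-1/2}$. Put $b_k'=\mathbb E[\phi_k1_{\mathcal E}]$. By (9) and the Cauchy–Schwarz inequality,

$$0\le b_k-b_k'\le T^{-1/4}. \tag{12}$$

We first bound the positive part of (11). We have

$$b_k'=\mathbb E\Big[1_{\mathcal E}\,\mathbb E_v\sum_\sigma\beta_{(k,r_k,v,\sigma)}\Big],\qquad\sum_\ell g_\ell(v)^2\ge\sum_\sigma\beta_{(k,r_k,v,\sigma)}^2 .$$

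The average number of labels with positive weight at a pair $(r,v)$ is at most $t_k/k$. The Cauchy–Schwarz inequality therefore gives

$$U:=\mathbb E\Big[1_{\mathcal E}\sum_\ell\mathbb E_vg_\ell^2\Big]\ge\frac{k(b_k')^2}{t_k}. \tag{13}$$

For the subtracted part, split $g_\ell$ over heavy and light neighbors. On $\mathcal E$,

$$(\mathbb E_vg_\ell)^2\le2T^{-1/2}\,\mathbb E_vg_\ell^2+2\big(\mathbb E_v[g_\ell1_{\rm light}]\big)^2 .$$

For each fixed value $r$ of $r_k$, label the vertices independently as follows. A light $v$ receives $\sigma$ with probability $\beta_{(k,r,v,\sigma)}/T$. A vertex $w$ receives $\ell$ with probability $\mathbb E_v[g_\ell1_{\rm light}]/T$. All remaining probability is assigned arbitrarily. The expected fraction of satisfied edges is at least

$$T^{-2}\,\mathbb E_w\sum_\ell\big(\mathbb E_v[g_\ell1_{\rm light}]\big)^2,$$

and it is at most $\delta$. Discarding the nonnegative variance outside $\mathcal E$, we obtain

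$$\mathbb E\operatorname{Var}(\phi_k\mid\mathcal G)\ge(1-2T^{-1/2})U-2/T .$$

The left side is at most one by (9), so $U\le3$. The left side is thus at least $U-7T^{-1/2}$. Combining this with (10), (12) and (13) gives

$$Q^\circ(S)\le2\sum_ku_kb_k'-\Big(\sum_kb_k'\Big)^2-\sum_k\frac{k(b_k')^2}{t_k}+6JT^{-1/4}.$$

By (5), this is at most $\Phi_u(t)+\eta$ when $T$ is large enough. ∎

#### C.2. Realization by a Data Set

**Lemma 2.** *For every fixed $\eta\in(0,1)$, one can construct in polynomial time a data set with one rational scalar feature for each index $i$ and a binary response, together with a number $\theta>0$, such that $|\theta^{-2}Q(S)-Q^\circ(S)|\le\eta$ for all $S$.*

*Proof.* Let $\alpha=\eta/8$. Color $\Omega$ greedily with boundedly many positive integers $\chi(\omega)$, so that distinct points of any one set $C_i$ have different colors. Put $n_\omega=M^{\chi(\omega)}$ for a constant integer $M$.

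Create $n_\omega$ observations for each $\omega$, and one *private* observation for each of the $p$ features. Let $n_0$ be the total number of these observations, and add $n-n_0$ observations on which all variables vanish.

A feature $i$ in group $k$ equals $1/n_\omega$ on the observations of each $\omega\in C_i$. It equals $\gamma u_k/k$ on its own private observation and zero elsewhere, where $\gamma>0$ is a rational constant. The response is the indicator of the private observations.

Let $K_i$ and $K_y$ be the matrices of pairwise minima from Section 3.1. Then

$$\|K_y\|=p,\qquad\langle K_i,K_y\rangle=\gamma u_k/k .$$

For $i\ne j$,

$$\langle K_i,K_j\rangle=\sum_{\omega,\omega'\in C_i\cap C_j}\frac{n_\omega n_{\omega'}}{\max(n_\omega,n_{\omega'})^2}=\sum_{\omega,\omega'\in C_i\cap C_j}M^{-|\chi(\omega)-\chi(\omega')|}.$$

This lies between $|C_i\cap C_j|$ and $\{1+2/(M-1)\}|C_i\cap C_j|$. For $i=j$, the private observation adds at most $\gamma^2(1+2\sum_{\omega\in C_i}n_\omega)$. Choosing $M$ large and then $\gamma$ small, we obtain for all $i,j$

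$$|C_i\cap C_j|\le\langle K_i,K_j\rangle\le(1+\alpha)|C_i\cap C_j| .$$

For $\beta\ge0$, the matrix $K_\beta=\sum_i\beta_iK_i$ therefore satisfies

$$|\Omega|\,\mathbb E\phi^2\le\|K_\beta\|^2\le(1+\alpha)|\Omega|\,\mathbb E\phi^2,\qquad\langle K_\beta,K_y\rangle=\gamma N\sum_ku_kb_k .$$

Set $\theta=\gamma N/(p|\Omega|^{1/2})$. For nonempty $S$, the largest cosine between $K_\beta$ and $K_y$ over weights supported on $S$ is then within $\alpha\theta$ of $\theta\sqrt{Q^\circ(S)}$.

It remains to center. Write $H=I-ee^\top$ with $e=n^{-1/2}\mathbf 1$. If $K$ is supported on the first $n_0$ observations, then

$$\|K-HKH\|=\|ee^\top K+HKee^\top\|\le2\sqrt{n_0/n}\,\|K\| .$$

Centering thus changes each cosine by at most $8\sqrt{n_0/n}$. Since $n_0$ and $1/\theta$ are polynomially bounded, a polynomial $n$ makes this at most $\alpha\theta$.

The largest centered cosine is $\sqrt{Q(S)}$. Hence $|\theta^{-1}\sqrt{Q(S)}-\sqrt{Q^\circ(S)}|\le2\alpha$, and (9) gives the result. ∎

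#### C.3. Completion of the Proof

We may assume that $\rho^*+\varepsilon\le1$. Choose $\eta<\varepsilon u_{\min}^2/10$, where $u_{\min}$ is the smallest positive entry of $u$. Run the supposed algorithm on the data set of Lemma 2, which has $p\ge JN$ features.

In the Yes case, the two lemmas give, for every $m\le J$,

$$\theta^{-2}\,\mathbb E\,Q(S_{mN})\ge(\rho^*+\varepsilon)u_m^2-\eta .$$

In the No case, let $Nq_{sk}$ be the expected number of features from group $k$ in positions $(s-1)N+1,\dots,sN$. This defines a schedule. By (6), some $m$ with $u_m>0$ has $\Phi_u(t(m))\le\rho(u)u_m^2$. The two lemmas and the concavity of $\Phi_u$ give, for this $m$,

$$\theta^{-2}\,\mathbb E\,Q(S_{mN})\le(\rho^*+\varepsilon/2)u_m^2+2\eta .$$

The two bounds differ by more than $2\eta$. Each $Q(S)$ is the value of a convex quadratic program, and $0\le\theta^{-2}Q(S)\le2$. One run of a deterministic algorithm therefore decides Label Cover. For a randomized algorithm, a constant number of runs estimates all $J$ expectations within $\eta$ with probability at least $2/3$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

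### D. Proof of Proposition 2

Put $G(\tau)=\max_ku_k^2\tau/(\tau+k)$, and abbreviate $\kappa=\kappa(\tau)$. The index $\kappa$ is piecewise constant. Thus $G$ is continuous, $G(0)=0$, and $G'=u_\kappa^2\kappa/(\tau+\kappa)^2$ except at finitely many points.

Fix $m$, and let $x>0$ minimize (4). For the explicit schedule,

$$\Phi_u(t(m))=x^2+\frac12\int_0^{2m}\psi(\tau)\,d\tau,\qquad\psi(\tau)=\frac{(u_\kappa-x)_+^2}{\kappa}.$$

The Cauchy–Schwarz inequality gives $u_\kappa^2\le(1+\kappa/\tau)(x^2+\tau\psi)$. Equivalently,

$$\psi(\tau)\ge\frac{G(\tau)-x^2}{\tau}. \tag{14}$$

Integrate (14) over $[2m/e^2,2m]$. The terms in $x^2$ cancel, and $G(\tau)\ge u_k^2(1-k/\tau)$ gives

$$\Phi_u(t(m))\ge\Big(1-\frac{(e^2-1)k}{4m}\Big)u_k^2 .$$

This proves the second bound.

For the first bound, we need a better estimate for small $\tau$. For $g\ge x^2$, let $z(g)\in[1/2,1)$ solve $4z(1-z)g=x^2$. Suppose that $G(\tau)\ge x^2$, and write $z=z(G(\tau))$ and $y=\tau/(\tau+\kappa)$. Then

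$$x=2u_\kappa\sqrt{z(1-z)y}\le u_\kappa(zy+1-z).$$

Hence $u_\kappa-x\ge zu_\kappa(1-y)$, which gives $\psi\ge z^2G'$.

Define $P(g)=\int_{x^2}^gz(v)^2\,dv$ for $g\ge x^2$, and $P(g)=0$ otherwise. The function $P$ is convex. At $g=9x^2/5$ we have $z=5/6$, and

$$P(9x^2/5)=x^2\int_{1/2}^{5/6}\frac{2z-1}{4(1-z)^2}\,dz=x^2\Big(1-\frac{\ln3}{2}\Big).$$

Using the tangent at this point, we obtain for every $\tau_0>0$

$$\int_0^{\tau_0}\psi\,d\tau\ge P(G(\tau_0))\ge\frac{25}{36}G(\tau_0)-\Big(\frac14+\frac{\ln3}{2}\Big)x^2. \tag{15}$$

Apply (15) with $\tau_0=0.602m$, and apply (14) on $[\tau_0,2m]$. The total coefficient of $x^2$ is positive, because

$$\frac14+\frac{\ln3}{2}+\ln\frac{2}{0.602}=1.99995\ldots<2 .$$

Finally, $G(\tau)\ge u_m^2\tau/(\tau+m)$ gives

$$\Phi_u(t(m))\ge\frac{u_m^2}{2}\Big\{\frac{25}{36}\cdot\frac{0.602}{1.602}+\ln\frac{3}{1.602}\Big\}\ge0.4441\,u_m^2 .$$

The statements about Algorithm 1 follow from Proposition 1 and (3). ∎

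### E. Proof of Proposition 3

(i) Let $a=1.45$ and $\xi=0.48$. For each integer $i$, put $\Theta_i=\sum_{l\le i}(a^l-\xi)_+^2$. Then $\Theta_i=0$ for $i\le-2$, and

$$\Theta_{-1}<0.044,\qquad\Theta_0<0.3144,\qquad\Theta_1<1.2553,\qquad\Theta_2<3.888 .$$

For $i\ge3$, we have $4^{-i}\Theta_i\le2(a^2/4)^i<0.3$. Thus $4^{-i}\Theta_i\le0.3144$ for all $i$.

Take the profile of length $4^L$ with $u_{4^j}=a^j$ for $0\le j\le L$ and zeros elsewhere. Use $x=\xi a^j$ in (4) at $m=4^j$. An optimal schedule must satisfy

$$\rho(u)\le\xi^2+\sum_{s\le4^j}\sum_{i=0}^Lq_{s,4^i}\,4^{-i}(a^{i-j}-\xi)_+^2 .$$

Sum these inequalities over $j$. A row $s$ with $l=\lceil\log_4s\rceil$ contributes at most

$$\max_i4^{-i}\Theta_{i-l}\le0.3144\cdot4^{-l}.$$

The sum of $4^{-l}$ over all rows is $1+3L/4$. Hence

$$(L+1)\rho(u)\le(L+1)\xi^2+0.3144\,(1+3L/4).$$

Letting $L\to\infty$ gives $\rho^*\le0.2304+0.2358=0.4662$.

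(ii) The upper bound is immediate. For the lower bound, take any profile $u$ and define, for all $k\ge1$,

$$v_k=\max_ju_j\min\{1,\sqrt{k/j}\}.$$

Then $v$ dominates $u$, and $v_k^2/k$ is nonincreasing. The maximizing $j$ satisfies $(v_k-x)_+^2/k\le(u_j-x)_+^2/j$ for all $x\ge0$. Any schedule for $v$ can therefore be converted into one for $u$ without decreasing $\Phi$. It suffices to construct a schedule for $v$.

Let $J=M^L$ and fix $r\in\{0,\dots,L-1\}$. Up to position $M^r$, follow an optimal schedule for $(v_1,\dots,v_J)$. For each $T=M^{r+Li}$ with $i\ge0$, fill positions $T+1,\dots,JT$ from an optimal schedule for $(v_T,v_{2T},\dots,v_{JT})$. In doing so, repeat each row $T$ times and read column $k$ as column $kT$.

For $m\le M^r$, this gives $\Phi_v(t(m))\ge\rho_Jv_m^2$. For $MT<m\le JT$, the current segment has completed $j=\lfloor m/T\rfloor-1$ rows. Hence

$$\Phi_v(t(m))\ge\rho_Jv_{jT}^2\ge(1-2/M)\rho_Jv_m^2 .$$

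Each $m$ lies in an exceptional interval $(T,MT]$ for at most one value of $r$. Averaging the $L$ schedules and using concavity proves the bound.

Finally, $\rho_J$ is defined by a first-order formula over the reals, so its comparison with any rational number is decidable (Tarski 1951). The two bounds then determine $\rho^*$ to any accuracy. ∎

### F. Proof of Proposition 4

Let $Z_0,\dots,Z_k$ be independent uniform signs. Let $e_1,\dots,e_k$ be further independent signs with mean $3/4$. The first block of features is $X_i=Z_0e_i$, and the second is $X_{k+i}=Z_i$, for $1\le i\le k$.

For binary variables, squared distance correlation equals squared Pearson correlation. Thus the off-diagonal entries of $F$ equal $r=(3/4)^4\in[1/4,1/3]$ within the first block and vanish elsewhere.

Let $Y=X_I$ for an independent random index $I$. Start with $I$ uniform within each block, and adjust the two block probabilities until $d_{k+1}/d_1=0.6$. After a small perturbation, the probabilities are rational and the $d_i$ are distinct. Moreover, for some $a>0$,

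$$\Big(1-\frac1{12k}\Big)a\le d_i\le a,\qquad\frac a2\le d_{k+i}\le\frac{2a}3\qquad(1\le i\le k).$$

Since all probabilities are rational, this is the empirical distribution of a finite data set.

On the first block, $\beta^\top F\beta\ge\|\beta\|_1^2/4$, so its score is at most $4a^2$. The second block has score at least $ka^2/4$. Marginal ranking clearly puts the first block first. It remains to show that entry order does the same.

Let $\beta(c)$ solve the SpaDC program with $\|\beta\|_1\le c$. The solution is unique because $F$ is positive definite and the $d_i$ are distinct (Wang et al. 2022, Proposition 1). It is therefore continuous in $c$. There are multipliers $\lambda,\nu\ge0$ with

$$d_i-\lambda\le\nu(F\beta)_i,\qquad\text{with equality if }\beta_i>0 .$$

Suppose that some weight in the second block is positive. Then $\lambda\le2a/3$, so $\nu(F\beta)_i\ge a/4$ throughout the first block. Let $\beta_l$ be the largest weight in that block. Since $(F\beta)_l\le k\beta_l$, we have $\nu\beta_l\ge a/(4k)$. For every $i\le k$,

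$$\nu(1-r)(\beta_l-\beta_i)\le d_l-d_i\le\frac{a}{12k},$$

and hence $\beta_i\ge\beta_l/2$.

Let $c_0$ be the first entry level of the second block. We have $c_0\ge1$, because for $c\le1$ only the feature with the largest $d_i$ is used. By continuity, the second block has zero weight at $c_0$, while every weight in the first block is at least half of the largest one. Since $\beta(c_0)\ne0$, all weights in the first block are positive at $c_0$, and hence slightly before it. The first block therefore occupies the first $k$ ranks. ∎
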